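# A short proof of the Andersen–Ye theorem on optimal basis identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen and Ye associate an approximate linear program with each interior-point iterate. They prove that, once the duality gap is small enough, every optimal basis of the approximate problem is optimal for the original one. Their proof first identifies the optimal partition, using strict complementarity and centrality of the iterates. We show that this step can be removed. The inequality $\min(x_j,s_j)^2\le x_js_j$, inserted in the simplex tableau equations, proves the theorem for every feasible primal-dual pair. For rational data of bit size $L$, Cramer's rule shows that a gap of at most $2^{-3L}$ suffices, so the $O(\sqrt nL)$ iteration bound is retained. The argument also covers nonnegative infeasible iterates whose gap and residuals are sufficiently small.

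## 1 Introduction

An interior-point method for linear programming (LP) stops at an approximate solution, whereas warm starts and integer programming often call for an optimal basis. Megiddo [8] showed how to find such a basis in strongly polynomial time from an exactly optimal primal-dual pair. Andersen and Ye [1] made his procedure applicable to an iterate $(x,y,s)$. They set the smaller member of each pair $x_j,s_j$ to zero, and they change the right-hand side and the costs so that the rounded point is optimal.

Their main theorem [1, Theorem 3.1] says that, when the duality gap is small, every optimal basis of this approximate problem is optimal for the original problem. For rational data of bit size $L$, a gap of $2^{-O(L)}$ is small enough. See Ge et al. [2] for later work on such cross-over methods.

The earlier arguments closest to ours are the following.

- The proof in [1], which is the only proof of the theorem known to us, has two stages. The first builds on Goldman and Tucker [4], Güler and Ye [5], and Mehrotra and Ye [10]. It shows that well-centered iterates eventually reveal the optimal partition, and from this it bounds the change in the data. The simplified exposition of Mehlhorn and Saxena [9, Section 5], which rounds an iterate to an optimal solution, also relies on centrality and on a quantitative form of strict complementarity.

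- The second stage [1, Lemma 3.1] shows that a small change in the data cannot make a non-optimal basis optimal. For related statements, see Liu et al. [7, Proposition 2] and, for rational data, Gleixner and Steffy [3].

- If $x_js_j$ is tiny, then one of its factors is tiny. This observation is classical in the termination of interior-point methods for complementarity problems; see Kojima et al. [6]. The vector $\min(x,s)$ is known in that subject as the natural residual.

The purpose of this paper is to prove the theorem without its first stage. We use two ideas. The first is that the quantities discarded in the rounding are exactly the numbers $\min(x_j,s_j)$, which are small whether or not the partition has been guessed correctly. The second is to insert these quantities directly in the tableau equations, so that the change in the data never has to be estimated. As in the second stage of [1], we finish with the finiteness of the set of bases and a determinant bound.

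These ingredients are all standard, and our contribution is to show that they suffice. The proof needs no strictly complementary solution, no optimal face, no condition number of such a face, and no assumption on centrality or on the starting point. It invokes none of the results cited above.

Section 2 fixes the notation. Section 3 contains the theorem and its entire proof. Section 4 treats integer data and infeasible iterates, and gives an example in which the partition is wrong. Section 5 contains final remarks.

## 2 Technical preliminaries

We write $LP(A,b,c)$ for the problem

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

where $A\in R^{m\times n}$ has rank $m\ge1$ and columns $a_j$. Its dual is

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge0. \tag{2}$$

A triple $(x,y,s)$ is *feasible* if it satisfies the constraints of (1) and (2). Its duality gap is $x^Ts$. If $m=n$ and (1) is feasible, then the only basis is optimal and there is nothing to prove. We therefore take $m<n$ and put $q=\max(m,n-m)$. The norm $\|\cdot\|$ is Euclidean.

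The letters $B$ and $N$ denote sets of basic and non-basic indices, and also the corresponding submatrices of $A$, with $B$ nonsingular. The tableau of $B$ consists of

$$H=B^{-1}N,\qquad \bar x=B^{-1}b,\qquad \bar s=c_N-H^Tc_B .$$

As in [1], the basis is called *optimal* if $\bar x\ge0$ and $\bar s\ge0$. Whenever $Ax=b$ and $A^Ty+s=c$, substitution gives the tableau equations

$$\bar x=x_B+Hx_N,\qquad \bar s=s_N-H^Ts_B. \tag{3}$$

The terms in $y$ cancel because $H^TB^T=N^T$.

For rational data, write each entry of $(A,b,c)$ in lowest terms as $p/r$ with $r\ge1$. The bit size $L$ is the sum of $\lceil\log_2(|p|+1)\rceil+\lceil\log_2(r+1)\rceil$ over all entries. We use only the immediate consequences

$$\prod(|p|+r)\le2^L\qquad\text{and}\qquad 2n<2^L, \tag{4}$$

where the product runs over all entries.

## 3 The approximate problem and its optimal bases

Let $(x^k,y^k,s^k)$ be an iterate with $x^k,s^k\ge0$, and let

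$$P^k=\{j:x_j^k\ge s_j^k\},\qquad Z^k=\{j:x_j^k<s_j^k\}.$$

Obtain $\hat x$ from $x^k$ by setting the components in $Z^k$ to zero, and $\hat s$ from $s^k$ by setting those in $P^k$ to zero. The approximate problem of [1, (22)–(23)] is $LP(A,b^k,c^k)$, where

$$b^k=A\hat x,\qquad c^k=A^Ty^k+\hat s. \tag{5}$$

The triple $(\hat x,y^k,\hat s)$ is feasible for this problem and has gap zero, so it is a valid input for Megiddo's procedure.

The following is Theorem 3.1 of [1], with an explicit constant and with no assumption on how the feasible iterate was generated.

**Theorem 3.1** *There is a number $0<\bar t<\infty$, depending only on $(A,b,c)$, with the following property. If $(x^k,y^k,s^k)$ is feasible and $(x^k)^Ts^k\le2^{-\bar t}$, then every optimal basis of $LP(A,b^k,c^k)$ is an optimal basis of $LP(A,b,c)$. For rational data one can take $\bar t=3L$.*

**Proof:** The discarded parts $u=x^k-\hat x$ and $v=s^k-\hat s$ are nonnegative, and

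$$\|u\|^2+\|v\|^2=\sum_j\min(x_j^k,s_j^k)^2\le(x^k)^Ts^k. \tag{6}$$

Let $B$ be optimal for $LP(A,b^k,c^k)$. By (3), applied to that problem, $\hat x_B+H\hat x_N\ge0$ and $\hat s_N-H^T\hat s_B\ge0$. Hence (3), applied to the original problem, gives

$$\bar x\ge u_B+Hu_N\ge Hu_N,\qquad \bar s\ge v_N-H^Tv_B\ge-H^Tv_B. \tag{7}$$

Suppose that $B$ is not optimal for $LP(A,b,c)$. Let $-\delta_B<0$ be the least component of $(\bar x,\bar s)$, and let $h_B=\max_{i,j}|H_{ij}|$. Each row and column of $H$ has norm at most $h_B\sqrt q$. Thus (6), (7) and the Cauchy–Schwarz inequality yield

$$\delta_B\le h_B\sqrt{q\,(x^k)^Ts^k}. \tag{8}$$

The numbers $\delta_B>0$ and $h_B$ do not depend on the iterate, and there are finitely many bases. So for $\bar t$ large enough, no non-optimal basis satisfies (8) when $(x^k)^Ts^k\le 2^{-\bar t}$. This proves the first assertion.

For rational data, let $D$ be the product of the denominators of all entries of $(A,b,c)$, and put $d=D|\det B|$. By Cramer's rule, $(\det B)\bar x_i$ is, up to sign, a minor of $(A\ \ b)$. Also,

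$$(\det B)\,\bar s_j=\det\begin{pmatrix}B&a_j\\c_B^T&c_j\end{pmatrix}\qquad(j\in N).$$

Each term of these determinants uses each data entry at most once. Hence $d\bar x$ and $d\bar s$ are integral, and $d\delta_B\ge1$.

Every minor $M$ of $A$ satisfies

$$D|M|\le D\prod_{i,j}(1+|a_{ij}|)\le2^L. \tag{9}$$

The first inequality holds because the expanded product contains the absolute value of every term of $M$, and the second follows from (4). By Cramer's rule again, $(\det B)H_{ij}$ is, up to sign, an $m\times m$ minor of $A$, so $dh_B\le2^L$. Multiplying (8) by $d$, we obtain

$$1\le2^L\sqrt{q\,(x^k)^Ts^k}.$$

Thus $(x^k)^Ts^k\ge2^{-2L}/q>2^{-3L}$, which proves the second assertion. $\square$

The iteration bound [1, Corollary 3.1] follows at once. By an *$O(\sqrt nL)$ algorithm* we mean one whose gap is nonincreasing and, for each fixed $C>0$, is at most $2^{-CL}$ after $O(\sqrt nL)$ iterations. For example, it suffices to start with all components of $x^0$ and $s^0$ equal to one and to multiply the gap by at most $1-\theta/\sqrt n$ in each iteration, for a constant $\theta\in(0,1)$.

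**Corollary 3.1** *Let the data be rational, and let an $O(\sqrt nL)$ algorithm generate feasible iterates. Then there is $k_0=O(\sqrt nL)$ such that, for all $k\ge k_0$, every optimal basis of $LP(A,b^k,c^k)$ is optimal for $LP(A,b,c)$.*

**Proof:** Take $C=3$ and apply Theorem 3.1. $\square$

## 4 Extensions and examples

Nothing in this section is needed for Theorem 3.1.

### 4.1 Integer data

For integer data, (8) gives a threshold that does not depend on $b$ or $c$.

**Proposition 4.1** *Let $A$, $b$ and $c$ be integral, and let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$. If $(x^k,y^k,s^k)$ is feasible and*

$$(x^k)^Ts^k<\frac1{q\Delta^2}, \tag{10}$$

*then every optimal basis of $LP(A,b^k,c^k)$ is optimal for $LP(A,b,c)$.*

**Proof:** A non-optimal basis has $\delta_B\ge1/|\det B|$ and $h_B\le\Delta/|\det B|$. Hence (8) would contradict (10). $\square$

When $m=1$, the threshold in (10) cannot be increased for any $n\ge2$ or any integer $\Delta\ge1$. Here $q=n-1$. Take

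$$A=(1,-\Delta,\dots,-\Delta),\qquad b=-1,\qquad c=(2,0,\dots,0)^T.$$

For $0<\epsilon<1/3$, put $\alpha=(1+\epsilon)/(q\Delta)$ and

$$x^k=(\epsilon,\alpha,\dots,\alpha)^T,\qquad y^k=\frac{\alpha+\epsilon}{\Delta},\qquad s^k=(2-y^k,\alpha+\epsilon,\dots,\alpha+\epsilon)^T.$$

Since $y^k\le1+2\epsilon$, this triple is feasible and $s^k>x^k>0$. Thus $P^k$ is empty, $b^k=0$ and $c^k=c$. The basis $\{1\}$ has all reduced costs equal to $2\Delta$, so it is optimal for the approximate problem. In the original problem it has $\bar x=-1$. The gap tends to $1/(q\Delta^2)$ as $\epsilon\to0$.

### 4.2 Infeasible iterates

Andersen and Ye give their proof for feasible iterates and remark that feasibility can be dropped. The same is true here. Keep the definition (5), and let

$$\rho=b-Ax^k,\qquad \sigma=c-A^Ty^k-s^k.$$

**Proposition 4.2** *There is $\epsilon>0$, depending only on $(A,b,c)$, with the following property. If $x^k,s^k\ge0$ and*

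$$(x^k)^Ts^k\le\epsilon^2,\qquad\|\rho\|_\infty\le\epsilon,\qquad\|\sigma\|_\infty\le\epsilon,$$

*then every optimal basis of $LP(A,b^k,c^k)$ is optimal for $LP(A,b,c)$. For rational data one can take $\epsilon=2^{-2L}$.*

**Proof:** Let $B$ be optimal for the approximate problem. With the residuals included, the derivation of (7) gives

$$\bar x\ge Hu_N+B^{-1}\rho,\qquad \bar s\ge-H^Tv_B+\sigma_N-H^T\sigma_B. \tag{11}$$

Inequality (6) does not use feasibility, so all components of $u,v,\rho,\sigma$ have absolute value at most $\epsilon$. The components of the right-hand sides in (11) are therefore at least $-C_B\epsilon$, where $C_B$ depends only on $A$ and $B$. It suffices to choose $\epsilon$ so that $C_B\epsilon<\delta_B$ for each of the finitely many non-optimal bases.

For rational data, (9) bounds $d$ and the absolute values of the entries of $dH$ and $dB^{-1}$ by $2^L$. (When $m=1$ we use (9) for the empty minor $M=1$.) Each component on the right of (11) is a sum of at most $\max(n,2m+1)\le2n$ terms. With $\epsilon=2^{-2L}$, the components of $d\bar x$ and $d\bar s$ are thus at least $-2n2^{-L}>-1$. They are integers, so they are nonnegative. $\square$

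In particular, suppose that the data are rational and that $\|\rho\|_\infty$ and $\|\sigma\|_\infty$ are at most $K(x^k)^Ts^k$, where $1\le K\le2^{O(L)}$. Then the conclusion of Theorem 3.1 holds with $\bar t=4L+\log_2K=O(L)$.

### 4.3 An example with the wrong partition

Let $P^*$ be the set of indices that are positive in some optimal solution of (1). The proof in [1] passes through the equality $P^k=P^*$. Under our weaker hypotheses, this equality can fail at arbitrarily small gaps.

Consider minimizing $x_3$ subject to $x_1+x_2+x_3=1$ and $x\ge0$, so that $P^*=\{1,2\}$. For $0<\epsilon\le1/3$, the triple

$$x^k=(1-2\epsilon^2,\epsilon^2,\epsilon^2)^T,\qquad y^k=-\epsilon,\qquad s^k=(\epsilon,\epsilon,1+\epsilon)^T$$

is feasible and has gap $\epsilon+\epsilon^2<1/2$. Proposition 4.1 applies with $q=2$ and $\Delta=1$, although $P^k=\{1\}$ for every such $\epsilon$.

## 5 Conclusions

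We have derived the theorem of Andersen and Ye, for real and for rational data, from the two inequalities (6) and (7) and Cramer's rule. The proof applies to every feasible primal-dual pair, regardless of the algorithm that produced it.

For well-centered iterates, the longer analysis in [1] gives two further facts that we do not reprove: the partition is eventually optimal, and the change in the data is then bounded linearly in the gap. Neither fact is part of the basis identification theorem. For that theorem the square-root estimate (6) is enough, because a square root changes the required number of bits only by a constant factor.
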